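# On the Differentiability of Mean Demand for Generic Finite-Dimensional Families of Nonconvex Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that averaging over finitely many characteristics generically smooths a nonconvex optimization problem to any prescribed finite order. Fix $n$ commodities, an order $r\ge1$, and a compact range of positive prices and wealth levels. If $N$ exceeds an explicit bound that is linear in $r$, then an open and dense set of smooth $N$-parameter families of utility functions has a mean demand of class $C^r$ throughout that range, under every smooth density supported in a given ball. For $n\ge2$ and $N\le2r$ this fails on an open set of families, so the linear rate cannot be improved. We also give a rank condition of order $s$ under which the mean optimal value of a smooth problem on a compact set is $C^\gamma$ for every $\gamma<s+1$, but need not be $C^{s+1}$. *Journal of Economic Literature* Classification Numbers: C61, D11.

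Keywords: parameterized optimization; value function; envelope theorem; smoothing by aggregation; nonconvex preferences.

## 1 Introduction

Comparative statics requires derivatives of optimal values and optimal choices. Oyama and Takenawa (2018) examine what uniqueness of the solution delivers without convexity. It gives one derivative of the value function when the parameter derivative of the objective is continuous, and may give none otherwise. The optimal choice is more delicate, since it typically jumps at some parameter values. In markets, however, the relevant object is an average over agents. Debreu (1972) suggested that a suitably diffuse distribution of characteristics should make total demand a function, and possibly a continuously differentiable one. This paper studies that question when agents differ in finitely many characteristics.

Let $X\subset\mathbb R^n$ be nonempty and compact, and let $A\subset\mathbb R^m$ be open. An agent of type $\theta\in\mathbb R^N$ facing the parameter $\alpha\in A$ obtains

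$$v(\alpha,\theta)=\max_{x\in X}\{h(x)+f(x,\alpha,\theta)\},$$

with solution set $X^*(\alpha,\theta)$. Here $f$ is smooth, meaning $C^\infty$, on $\mathbb R^n\times A\times\mathbb R^N$. The function $h\colon X\to\mathbb R$ is upper semicontinuous, so fixed costs and indivisibilities are allowed. Types have a smooth density $\rho$ with compact support. The *mean value function* and the *mean choices* are

$$V(\alpha)=\int v(\alpha,\theta)\rho(\theta)\,d\theta,\qquad M_g(\alpha)=\int g(x^*(\alpha,\theta),\alpha)\rho(\theta)\,d\theta,$$

where $g$ is smooth and $x^*$ is a measurable selection of $X^*$.

1. *If almost every type has a unique solution* at each $\alpha$, then the mean choices are continuous and $V$ is $C^1$. This follows from the envelope theorem (Oyama and Takenawa (2018, Corollary A.2)) and dominated convergence.

2. *Uniqueness does not make the mean choices differentiable.* Let $X=\{0,1\}$, $h=0$, $m=1$, and
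$$f(x,\alpha,\theta)=x(\alpha-|\theta|^2).\tag{1}$$
If $\rho$ is a positive constant near $0$, the mean of $x^*$ is proportional to $\max\{\alpha,0\}^{N/2}$ near $\alpha=0$. This singularity survives small perturbations of $f$. It does, however, become milder as $N$ grows.

3. Our question is whether *all* singularities become mild in this way. With a continuum of alternatives, these include multiple ties, degenerate maxima, and corner solutions. We show that they do. If $N$ is at least an explicit number, linear in $r$, then for generic $f$ all mean choices are $C^r$ at every point of a given bounded set $A$ (Theorem 2.2).

Section 2 states this result. It also gives a rank condition that can be checked for a given $f$ and yields a sharp order of smoothness (Theorem 2.1).

Section 3 discusses earlier work. Continuity of mean demand was obtained by Sondermann (1975), Araujo and Mas-Colell (1978), and Dierker, Dierker, and Trockel (1980a). Continuous differentiability was obtained by Dierker, Dierker, and Trockel (1984) for populations in which a change of prices can be absorbed into a change of preferences. To our knowledge, differentiability at every price has not been established for generic finite-dimensional families, even for $r=1$.

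Section 4 contains the estimate behind both theorems. The rank condition is not generic, however large $N$ is. We therefore allow it to fail, and bound the loss of smoothness in terms of the measure of the types for which it nearly fails. No classification of singularities is needed.

Section 5 treats consumer demand. There we show that, for a fixed number $n\ge2$ of commodities, the number of characteristics needed for a generically $C^r$ mean demand grows linearly in $r$. We do not determine the best constant.

## 2 (Non-)Differentiability of the Mean Value Function

For noninteger $\gamma>0$, a function is $C^\gamma$ if its derivatives of order $\lfloor\gamma\rfloor$ exist and are locally Hölder with exponent $\gamma-\lfloor\gamma\rfloor$. Write

$$\varphi_{\alpha,\theta}(x)=(\nabla_\theta f(x,\alpha,\theta),-1)\in\mathbb R^{N+1}.$$

Let $s\ge1$ be an integer. We say that $f$ is *dispersed of order $s$* on a set $S$ at $(\alpha,\theta)$ if, for all distinct $x_1,\dots,x_l\in S$ and all positive integers with $m_1+\dots+m_l=s+1$, the vectors

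$$\partial_x^\beta\varphi_{\alpha,\theta}(x_j),\qquad |\beta|<m_j,\quad j=1,\dots,l,$$

are linearly independent. For example, this holds everywhere if $f$ is a function of $(x,\alpha)$ plus a general polynomial of degree $s$ in $x$ whose coefficients are the components of $\theta$.

**Theorem 2.1.** *Assume that, for every $\theta\in\operatorname{supp}\rho$, $f$ is dispersed of order $s$ on $X^*(\bar\alpha,\theta)$ at $(\bar\alpha,\theta)$. Then in a neighborhood of $\bar\alpha$, almost every type has a unique solution, $V$ is $C^\gamma$, and every $M_g$ is $C^{\gamma-1}$, for all $\gamma\in(1,s+1)$.*

Thus dispersion of order two makes the mean choices continuously differentiable.

Our main result requires no dispersion assumption. Define

$$N^*(n,r)=\min\left\{(n+1)2^{n+3}(r+1),\ \binom{n+r+1}{n}+(r+2)(n+3r+3)-1\right\}.$$

The first term is linear in $r$ and the second is polynomial in $n$. In particular, $N^*(n,1)\le n(n+9)/2+18$. Spaces of smooth functions carry the topology of uniform convergence of each derivative on compact sets.

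**Theorem 2.2.** *Let $Q\subset\mathbb R^n$ and $\Theta\subset\mathbb R^N$ be closed balls, and let $r\ge1$ be an integer. Assume that*

(a) *$A$ is bounded, and*

(b) *$N\ge N^*(n,r)+m$.*

*Then there is an open and dense set of $f\in C^\infty(\mathbb R^{n+m+N})$ with the following property. For every nonempty compact $X\subset Q$, every upper semicontinuous $h$, and every smooth density $\rho$ supported in $\Theta$, almost every type has a unique solution at each $\alpha\in A$, $V$ is $C^{r+1}$ on $A$, and every $M_g$ is $C^r$ on $A$.*

Both theorems are proved in Section 4. We will use the following representation. Restrict $\alpha$ to a compact set, and let $\rho_0\in C_c^\infty(\mathbb R)$ equal $1$ on an open interval containing all values $v(\alpha,\theta)$ with $\theta\in\operatorname{supp}\rho$. Put

$$y=(\theta,y_0),\qquad \tilde\rho(y)=\rho(\theta)\rho_0(y_0),\qquad F(x,\alpha,y)=f(x,\alpha,\theta)-y_0.$$

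Then $\nabla_yF=\varphi_{\alpha,\theta}$, and integration in $y_0$ gives

$$V(\alpha)=\text{const}-\int\tilde\rho(y)\,\mathbf 1\{h(x)+F(x,\alpha,y)<0\text{ for all }x\in X\}\,dy.\tag{2}$$

The exponent in Theorem 2.1 is sharp.

**Proposition 2.3.** *For every $s\ge1$ there is a problem that is dispersed of order $s$ on $X$ at every $(\alpha,\theta)$, but for which $V$ is not $C^{s+1}$ and the mean of $x^*$ is not $C^s$.*

The following example proves this.

**Example 2.1.** Let $X=\{1,\dots,s+2\}$, $h=0$, $A=\mathbb R$, $N=s$, and

$$f(x,\alpha,\theta)=\alpha x+\sum_{j=1}^s\theta_jx^{j+1}.$$

Let $\rho$ be a positive constant near $0$. By Descartes' rule of signs, a nonzero combination of $1,x^2,\dots,x^{s+1}$ has at most $s$ positive zeros, counted with multiplicity. Hence $f$ is dispersed of order $s$.

The $s+2$ vectors $\varphi(x)$ therefore satisfy a relation $\sum_x\xi_x\varphi(x)=0$ with every $\xi_x\ne0$. Since the Vandermonde matrix is invertible, we can normalize it by $\sum_x\xi_xx=1$. Then $\sum_x\xi_xF(x,\alpha,y)=\alpha$.

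The indicator in (2) is $\prod_x\mathbf 1\{F(x,\alpha,y)<0\}$. For each $x$ with $\xi_x>0$, write its factor as $1-\mathbf 1\{F>0\}$, which is valid almost everywhere, and expand the product. A term with at most $s+1$ indicators has a smooth integral, because a translation of $y$ moves its dependence on $\alpha$ into $\tilde\rho$.

The remaining term is, up to sign, the mass of the set $\{y\mid\xi_xF(x,\alpha,y)>0\text{ for all }x\}$. This set is empty for $\alpha\le0$ and is $\alpha$ times a fixed simplex for $\alpha>0$. Thus near $0$,

$$V(\alpha)=\text{a smooth function}+c\max\{\alpha,0\}^{s+1},\qquad c\ne0.$$

The mean of $x^*$ equals $V'$, which is not $C^s$. □

## 3 Relation to Sondermann and to Dierker, Dierker, and Trockel

### 3.1 Sondermann (1975)

Sondermann (1975) and Araujo and Mas-Colell (1978) obtain almost sure uniqueness from the requirement that a change of type break any tie to first order. In our notation, $\nabla_\theta f$ must take different values at distinct tied alternatives. This is the two-point part of dispersion of order one, and our proof of uniqueness is their argument. Allen (1982) obtains continuity from nonparametric dispersion conditions. This literature, surveyed by Trockel (1984), recognized that differentiability requires more than continuity does. Theorem 2.1 and Proposition 2.3 identify what each further order of dispersion provides.

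Independence of derivatives at several points also appears in the study of maxima of Gaussian processes. Azaïs and Wschebor (2001, 2005) use it to differentiate the distribution of the maximum.

### 3.2 Dierker, Dierker, and Trockel (1980, 1984)

Dierker, Dierker, and Trockel (1980a) use multijet transversality to prove generic continuity of mean demand. They then study averaging over wealth, which gives differentiability outside an exceptional set of prices (1980b).

In their 1984 paper they obtain a $C^1$ mean demand for *price-dispersed* preferences, which are spread along the orbits of the group that rescales the commodity axes. A change of prices is then equivalent to a change of type, so derivatives can be transferred to the density. The same principle smooths linear programs with additive noise (Berthet et al. (2020)).

An arbitrary family has no such symmetry. We construct an approximate and local substitute: a change of type that offsets the change of $\alpha$ on the alternatives that are nearly optimal.

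### 3.3 Independence of the Theorems

Theorem 2.2 does not follow from Theorem 2.1. For the problem (1), put $H(\alpha,\theta)=f(1,\alpha,\theta)-f(0,\alpha,\theta)$. The $N+1$ equations $H=0$, $\nabla_\theta H=0$ have a nonsingular solution at the origin. Hence every nearby $f$ has a point at which the two alternatives tie and dispersion of order one fails. This is so for every $N$.

Conversely, Theorem 2.1 applies to specified families, including ones with too few characteristics for Theorem 2.2, such as Example 2.1.

## 4 Degenerate Dispersion

### 4.1 A Quantitative Theorem

Fix $s\ge1$ and a closed ball $Q\supset X$, and put

$$k=2^{n+1}s,\qquad D=k+s.$$

For a smooth function $g$ on $\mathbb R^n$, let $\|g\|$ be the largest absolute value on $Q$ of its partial derivatives of order at most $D$. For a vector-valued $\varphi$, let $\|\varphi\|=\max_{|c|=1}\|c\cdot\varphi\|$.

Let $E(x)$ be the vector of all monomials of degree at most $D$ in each variable. Let

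$$\Delta(x_0,\dots,x_s)=|E(x_0)\wedge\dots\wedge E(x_s)|$$

be the volume of the parallelepiped spanned by these $s+1$ vectors. Call a lower semicontinuous function $\omega\colon X\to(0,\infty)$ *admissible* if

$$\omega(x_0)\cdots\omega(x_s)\ge\Delta(x_0,\dots,x_s)^2\qquad\text{for all }x_0,\dots,x_s\in X.$$

In the proof, $\omega$ will be a rescaled payoff shortfall. Admissibility then says that there is no near tie among $s+1$ alternatives, relative to the distances between them.

For a smooth $\varphi\colon\mathbb R^n\to\mathbb R^{N+1}$, let $\kappa(\varphi)\in[1,\infty]$ be the infimum of the $\lambda\ge1$ such that the following hold whenever $\|g\|\le1$.

(K1) For any $x_0,\dots,x_s\in X$ there is $c$ with $|c|\le\lambda$ and $c\cdot\varphi(x_i)=g(x_i)$ for all $i$.

(K2) For any admissible $\omega$ there is $c$ with $|c|\le\lambda$ and $|g-c\cdot\varphi|\le\lambda\omega$ on $X$.

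These conditions are stable:

$$\text{if they hold for }\varphi\text{ with }\lambda,\text{ and }\|\varphi-\varphi'\|\le\tfrac1{2\lambda},\text{ then they hold for }\varphi'\text{ with }2\lambda.\tag{3}$$

Indeed, start from $g_0=g$, choose $c_j$ for $g_j$, and set $g_{j+1}=c_j\cdot(\varphi-\varphi')$. Then $\|g_j\|\le2^{-j}$, and $c=\sum_jc_j$ satisfies $g-c\cdot\varphi'=\sum_j(g_j-c_j\cdot\varphi)$.

We write $\operatorname{vol}$ for Lebesgue outer measure.

**Theorem 4.1.** *Let $\rho$ be any smooth function with compact support. Assume that there are $q>0$ and $C_0$ such that*

$$\operatorname{vol}\{\theta\in\operatorname{supp}\rho\mid\kappa(\varphi_{\alpha,\theta})>\lambda\}\le C_0\lambda^{-q}\qquad\text{for all }\alpha\in A,\ \lambda\ge1.$$

*Then at each $\alpha$, almost every $\theta\in\operatorname{supp}\rho$ has a unique solution, and $V$ is $C^\gamma$ for every*

$$0<\gamma<\gamma_q:=\frac{(s+1)q}{q+3(s+1)}.$$

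*If also $\gamma>1$, then every $M_g$ is $C^{\gamma-1}$.*

The proof is given in Appendix A.5.

### 4.2 Verifying the Assumption

Consider two conditions on $\varphi$ and $\lambda\ge1$, each required for all smooth $g$ with $\|g\|\le1$.

(I) For any $x_0,\dots,x_s\in X$ there is $c$ with $|c|\le\lambda$ and $|g(x)-c\cdot\varphi(x)|\le\lambda\prod_{i=0}^s|x-x_i|$ on $X$.

(II) For any $x_1,\dots,x_k\in X$ there is $c$ with $|c|\le\lambda$ and $c\cdot\varphi(x_i)=g(x_i)$ for all $i$.

Repeated points are allowed in both. Condition (I) leads to the sharp exponent. Condition (II) involves a number of equations that is linear in $s$, and leads to the linear bound on $N$.

**Lemma 4.2.** *Each of* (I) *and* (II) *implies $\kappa(\varphi)\le C\lambda(1+\|\varphi\|)$, where $C$ depends only on $n$, $s$, and $Q$.*

Put

$$d_{\rm I}=n(s+1)+\binom{n+s}{n}-2,\qquad d_{\rm II}=(n+1)k.$$

**Lemma 4.3.** *Let $B\subset\mathbb R^m$ and $\Theta\subset\mathbb R^N$ be closed balls, where $m=0$ is allowed. Let $J$ be* I *or* II, *and assume that $q=N-m-d_J>0$. Then for each $f$ in an open and dense subset of $C^\infty(\mathbb R^{n+m+N})$ there is a constant $C$ with the following property. For every $\lambda\ge1$ and every $\theta\in\Theta$ outside a set of measure at most $C\lambda^{-q}$, the map $\varphi_{\alpha,\theta}$ satisfies $(J)$ with $X=Q$ for all $\alpha\in B$.*

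The lemmas are proved in Appendices A.2 and A.3.

*Proof of Theorem 2.2.* Take $B\supset A$. Conditions (I) and (II) pass from $Q$ to its subsets. By the two lemmas and Theorem 4.1, it suffices to choose $s$ and $J$ so that $\gamma_q>r+1$.

If $N-m\ge(n+1)2^{n+3}(r+1)$, use (II) with $s=2r+1$. Then $q\ge(n+1)2^{n+2}(r+1)>3(s+1)$, so $\gamma_q>(s+1)/2=r+1$.

Otherwise $N-m$ is at least the second term in $N^*(n,r)$. Use (I) with $s=r+1$. Then $q>3s(s+1)$, which is equivalent to $\gamma_q>s$. ∎

*Proof of Theorem 2.1.* Fix $\bar\theta\in\operatorname{supp}\rho$, and put $S=X^*(\bar\alpha,\bar\theta)$ and $\varphi=\varphi_{\bar\alpha,\bar\theta}$. Take a tuple in $S^{s+1}$, with distinct entries $\bar x_1,\dots,\bar x_l$ of multiplicities $m_1,\dots,m_l$. For a nearby tuple $(x_0,\dots,x_s)$, let $K_j$ be Kergin interpolation (Appendix A.1) at its $m_j$ entries near $\bar x_j$.

At the original tuple, $K_j$ is Taylor expansion of degree $m_j-1$. Dispersion says that $c\mapsto(K_j(c\cdot\varphi))_j$ is then onto the product of the corresponding polynomial spaces. This map therefore has a uniformly bounded right inverse for nearby tuples.

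Given $\|g\|\le1$, choose a bounded $c$ with $K_j(g-c\cdot\varphi)=0$ for all $j$. For $x\in Q$, apply the remainder bound (4) to the group $j$ for which $\bar x_j$ is nearest to $x$. The distances from $x$ to the other groups are bounded below, so

$$|g(x)-c\cdot\varphi(x)|\le C\prod_{i=0}^s|x-x_i|.$$

By compactness of $S^{s+1}$, (I) holds on a compact neighborhood $X'$ of $S$ in $X$.

By Lemma 4.2 and (3), $\kappa(\varphi_{\alpha,\theta})$, computed on $X'$, is bounded near $(\bar\alpha,\bar\theta)$. By upper semicontinuity of $X^*$, all solutions there lie in $X'$. Split $\rho$ by a finite partition of unity and apply Theorem 4.1 to each piece, with $q$ arbitrarily large. ∎

## 5 Applications

### 5.1 Differentiability of Mean Demand

A consumer of type $\theta$ maximizes $u(x,\theta)$ over $\{x\in\mathbb R^n_+\mid p\cdot x\le w\}$, where $u\in C^\infty(\mathbb R^n\times\mathbb R^N)$. Quasi-concavity is not assumed, and corner solutions are allowed. Mean demand is

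$$\bar x(p,w)=\int x^*(p,w,\theta)\rho(\theta)\,d\theta.$$

**Theorem 5.1.** *Let $\Theta\subset\mathbb R^N$ be a closed ball, and let $r\ge1$ be an integer. Assume that*

(a) *$P$ is an open set of pairs $(p,w)$ with compact closure in $\mathbb R^{n+1}_{++}$, and*

(b) *$N\ge N^*(n,r)$.*

*Then for every $u$ in an open and dense set and every smooth density $\rho$ supported in $\Theta$, mean demand is single-valued and $C^r$ on $P$, and mean indirect utility is $C^{r+1}$ on $P$.*

*Proof.* Let $T_{p,w}z=(wz_i/p_i)_i$. The consumer maximizes $f(z,(p,w),\theta)=u(T_{p,w}z,\theta)$ over the fixed set $X=\{z\in\mathbb R^n_+\mid\sum_iz_i\le1\}$. Choose a ball $Q$ containing all budget sets with $(p,w)\in P$, and a ball $Q'$ containing all the sets $T_{p,w}^{-1}Q$.

Apply Lemma 4.3 to $u$ on $Q$, with $m=0$ and with $s$ and $J$ chosen as in the proof of Theorem 2.2. The maps $T_{p,w}$ and their inverses are uniformly bounded. Hence, if $(\nabla_\theta u(\cdot,\theta),-1)$ satisfies $(J)$ with $\lambda$, then $\varphi_{(p,w),\theta}$ satisfies $(J)$ on $X$ with $C\lambda$, where norms are now taken on $Q'$. To see this, apply the condition to $g\circ T_{p,w}^{-1}$ at the images of the given points.

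Lemma 4.2 and Theorem 4.1 now give the result, with $g(z,(p,w))=wz_i/p_i$. ∎

**Remark 5.1.** Positivity of marginal utilities on $Q\times\Theta$ is an open condition, so the conclusion is also generic among families with that property. Exhausting the price and type spaces by compact sets gives a residual set of $u$ for which $\bar x$ is $C^r$ on all of $\mathbb R^{n+1}_{++}$, under every smooth compactly supported density. Such a population has the differentiability that Debreu (1970) assumes of individual demand.

### 5.2 Non-Differentiability of Mean Demand

The number of characteristics must grow at least linearly in $r$.

**Proposition 5.2.** *Let $n\ge2$ and $1\le N\le2r$. Let $P$ contain $(1,\dots,1)$, and let $\Theta$ be the unit ball. Then there are a smooth density supported in $\Theta$ and a nonempty open set of families $u$ for which mean demand is not $C^r$ on $P$.*

We prove this by embedding (1) in a consumer problem.

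**Example 5.1.** Let $a=1/(2n)$ and

$$u^0(x,\theta)=L\sum_{i=1}^nx_i-(x_1-a)^2(x_1-2a)^2-\sum_{i=2}^{n-1}(x_i-a)^2-x_1|\theta|^2.$$

Take $L$ so large that all marginal utilities are positive on $Q\times\Theta$, with $Q$ as above. Set $p=(1-t,1,\dots,1)$ and $w=1$.

At $(t,\theta)=0$ there are exactly two optimal bundles, with $x_1=a$ and $x_1=2a$. Both are strictly positive and are nondegenerate maxima on the budget plane. For $u$ near $u^0$ and $(t,\theta)$ in a fixed small neighborhood of $0$, they continue to smooth local maximizers $x^0(t,\theta)$ and $x^1(t,\theta)$, and demand is the better of the two. Choose $\rho$ supported in this small range of types and positive at $0$.

Let $H=u(x^1,\theta)-u(x^0,\theta)$. For $u=u^0$, at the origin,

$$H=0,\qquad H_t=La,\qquad\nabla_\theta H=0,\qquad D^2_\theta H=-2aI.$$

Hence, for every $u$ sufficiently near $u^0$, $H(t,\cdot)$ has a nondegenerate maximum near $0$, and the maximum value crosses zero with positive slope at some $t^*$ near $0$. Now

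$$\bar x_1=\int x_1^0\rho\,d\theta+\int_{\{H>0\}}(x_1^1-x_1^0)\rho\,d\theta.$$

The first term is smooth. The second vanishes for $t\le t^*$ and is at least $c(t-t^*)^{N/2}$, with $c>0$, for $t$ slightly above $t^*$. If it were $C^r$, it would be $o((t-t^*)^r)$. This is impossible when $N\le2r$. □

## Appendix

Throughout, $C$ and $c$ denote positive constants that may change from line to line, except where $c$ is a coefficient vector.

### A.1 Results Used

We use the parametric transversality theorem and the following four published results.

*Kergin interpolation* (Kergin (1980), Micchelli (1980)). For nodes $x_1,\dots,x_l\in Q$, possibly repeated, with $l\le D$, there is a linear projection $K$ of the smooth functions onto the polynomials of total degree less than $l$. It is Taylor expansion when all nodes coincide. The coefficients of $Kg$ are sums of averages of derivatives of $g$ over simplices spanned by the nodes, multiplied by polynomials in the nodes. In particular, they are bounded by $C\|g\|$ and depend smoothly on the nodes and on any smooth parameters of $g$. Moreover,

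$$|g(x)-Kg(x)|\le C\|g\|\prod_{i=1}^l|x-x_i|\qquad(x\in Q).\tag{4}$$

*Uniformization* (Bierstone and Milman (1988, Theorem 0.1)). A compact semialgebraic set is the image of a compact real analytic manifold of the same dimension under an analytic map.

*Slowly varying norms* (Hörmander (1983, Theorem 1.4.10)). Let $\Omega$ be open in a finite-dimensional space, and let a norm $\|\cdot\|_z$ be given for each $z\in\Omega$. Suppose that $\|z'-z\|_z<1$ implies $z'\in\Omega$ and $\frac12\|\cdot\|_z\le\|\cdot\|_{z'}\le2\|\cdot\|_z$. Then there is a countable partition of unity on $\Omega$ by nonnegative functions $\chi_\nu\in C_c^\infty(\Omega)$, each supported in a ball $\{\|z-z_\nu\|_{z_\nu}<1\}$, with bounded overlap and

$$|D^l\chi_\nu(z)[\zeta_1,\dots,\zeta_l]|\le C_l\|\zeta_1\|_z\cdots\|\zeta_l\|_z.\tag{5}$$

The overlap and the constants $C_l$ depend only on the dimension.

*Finite differences* (see Triebel (1983, Sections 2.5 and 3.4)). Let $0<\gamma<R$, with $R$ an integer and $\gamma$ not an integer. Suppose that the $R$th differences of a continuous function with step $te$ are $O(t^\gamma)$, uniformly in unit vectors $e$ and locally uniformly in the base point. Then the function is $C^\gamma$.

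### A.2 Proof of Lemma 4.2

**Lemma A.1.** *There is $C=C(n,s,Q)$ such that, for every admissible $\omega$,*

(a) *there are $x_1,\dots,x_s\in X$ with $\prod_{i=1}^s|x-x_i|\le C\omega(x)$ on $X$, and*

(b) *there is a set $T\subset X$ of at most $k$ points such that every smooth $g$ vanishing on $T$ satisfies $|g|\le C\|g\|\omega$ on $X$.*

*Proof.* (a) We first note that

$$\prod_{0\le i<j\le s}|x_i-x_j|\le C\Delta(x_0,\dots,x_s).$$

For distinct points, let $P_j(x)=\prod_{i<j}e_{ij}\cdot(x-x_i)$, where $e_{ij}$ is the unit vector along $x_j-x_i$. These polynomials have bounded coefficients, so $|\det(P_j(x_i))|\le C\Delta$. The matrix is triangular, and its determinant is the left-hand side.

Following the construction of Leja (1957), choose $x_0,\dots,x_s$ successively so that $x_j$ attains

$$d_j=\max_{x\in X}\ \omega(x)^{-1/2}\prod_{i<j}|x-x_i|.$$

The inequality above and admissibility give $d_0\cdots d_s\le C$. Hence $d_jd_{s-j}\le C$ for some $j$, and

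$$\prod_{i<j}|x-x_i|\prod_{i<s-j}|x-x_i|\le d_jd_{s-j}\,\omega(x)\le C\omega(x).$$

The left-hand side has $s$ factors, as required.

(b) Let $\mathcal P$ and $\mathcal P'$ be the spaces of polynomials of degree at most $D$ and $2D$, respectively, in each variable. Give them the Euclidean norm $|P|$ of the coefficients.

Among the vectors $E(x)/\sqrt{\omega(x)}$, choose $s+1$ successively, each as far as possible from the span of its predecessors. The distances are nonincreasing, and their product is at most $1$ by admissibility. So all these vectors lie within distance $1$ of the span of the first $s$. Consequently there is a subspace $H\subset\mathcal P$ of codimension $s$ with

$$|P(x)|\le|P|\sqrt{\omega(x)}\qquad(P\in H,\ x\in X).\tag{6}$$

We claim that for *any* subspace $H$ of codimension $s$, the image of multiplication $H\otimes H\to\mathcal P'$ has codimension at most $k$. In the lexicographic order, the leading exponents of elements of $H$ fill $\{0,\dots,D\}^n$ except for $s$ points. Leading exponents add under multiplication. Thus $\beta\in\{0,\dots,2D\}^n$ is the leading exponent of a product unless $\lfloor\beta/2\rfloor$ or $\lceil\beta/2\rceil$, taken coordinatewise, is one of the $s$ missing points. This excludes at most $2\cdot2^ns=k$ exponents, which proves the claim.

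The $(\dim\mathcal P'-k)$th largest singular value of the multiplication map is therefore positive. It is continuous in $H$, so it is bounded below on the compact Grassmannian. Hence there is a subspace $H'\subset\mathcal P'$ of codimension $k$ in which every $P$ is the image of a tensor of norm at most $C|P|$. By (6),

$$|P(x)|\le C|P|\,\omega(x)\qquad(P\in H',\ x\in X).$$

Let $a(x)\in\mathcal P'$ represent the functional $P\mapsto P(x)/\omega(x)$. These vectors form a bounded set, and their projections onto $H'$ have norm at most $C$. Their projections onto $(H')^\perp$ span a space of dimension at most $k$. Choose a basis among these projections, indexed by $T\subset X$, whose volume is at least half the supremum. By Cramer's rule, every other projection has coordinates of absolute value at most $2$ in this basis. Thus each $a(x)$ is within distance $C(1+2k)$ of the span of $\{a(x')\mid x'\in T\}$. It follows that $|P(x)|\le C|P|\omega(x)$ for every $P\in\mathcal P'$ vanishing on $T$.

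Finally, let $g$ vanish on $T$, and let $P$ be its Kergin interpolant at $T$ together with the $s$ points from (a). Then $P\in\mathcal P'$, $P$ vanishes on $T$, and $|P|\le C\|g\|$. By (4) and (a), $|g-P|\le C\|g\|\omega$ on $X$. This proves (b). ∎

*Proof of Lemma 4.2.* Either condition gives (K1). Under (I), use the $s$ points of Lemma A.1(a) and any one further point to get (K2). Under (II), interpolate $g$ on $T$ and apply Lemma A.1(b) to $g-c\cdot\varphi$, whose norm is at most $1+\lambda\|\varphi\|$. ∎

### A.3 Proof of Lemma 4.3

*Proof.* Let $l=s+1$ in case I and $l=k$ in case II. For $\mathbf x\in Q^l$, let $K_{\mathbf x}$ be Kergin interpolation at $\mathbf x$. Define a space $L_{\mathbf x}$ of linear functionals on the polynomials of total degree less than $l$ as follows.

- In case I, it consists of all functionals that vanish on constants.
- In case II, it consists of the linear combinations of evaluations at the nodes that vanish on constants.

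The closure of $\{(\mathbf x,\tau)\mid\tau\in L_{\mathbf x},\ |\tau|=1\}$ is a compact semialgebraic set of dimension at most $d_J$. In case II this holds because the set is parameterized by $k$ nodes and $k$ weights. By uniformization, the closure is the image of a smooth map $\zeta\mapsto(\mathbf x(\zeta),\tau_\zeta)$ on a compact manifold $\mathcal M$ of dimension at most $d_J$. Define

$$\Psi(\zeta,\alpha,\theta)=\Big(\tau_\zeta\big(K_{\mathbf x(\zeta)}f_{\theta_j}(\cdot,\alpha,\theta)\big)\Big)_{j=1}^N.$$

Let $\mathcal U$ be the set of $f$ for which $D\Psi$ is onto at every zero of $\Psi$ in $\mathcal M\times B\times\Theta$. It is open by compactness. To see that it is dense, add $\sum_j\theta_jP_j(x)$ to $f$, where the $P_j$ are polynomials of degree less than $l$. This adds $(\tau_\zeta(P_j))_j$ to $\Psi$, which is a surjective linear function of $(P_j)_j$ because $\tau_\zeta\ne0$. By parametric transversality, almost every such perturbation lies in $\mathcal U$.

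Fix $f\in\mathcal U$ and $\sigma\in(0,1]$. By the local form of submersions and compactness, the set where $|\Psi|\le C\sigma$ has volume $O(\sigma^N)$ in $\mathcal M\times B\times\Theta$. Call $\theta$ *exceptional* if $|\Psi(\zeta,\alpha,\theta)|<\sigma$ for some $(\zeta,\alpha)\in\mathcal M\times B$. For such $\theta$, Lipschitz continuity gives $|\Psi(\cdot,\cdot,\theta)|\le C\sigma$ on a set of volume at least $c\sigma^{d_J+m}$. By Fubini's theorem, the exceptional types have measure $O(\sigma^q)$.

Suppose that $\theta$ is not exceptional, and fix $\alpha$ and $\mathbf x$. The linear map $\tau\mapsto\tau(K_{\mathbf x}\nabla_\theta f)$ is bounded below by $\sigma$ on $L_{\mathbf x}$. By duality, for $\|g\|\le1$ there is $c'\in\mathbb R^N$ with $|c'|\le C/\sigma$ and

$$\tau\big(K_{\mathbf x}(g-c'\cdot\nabla_\theta f)\big)=0\qquad\text{for all }\tau\in L_{\mathbf x}.$$

In case I, this says that $K_{\mathbf x}(g-c'\cdot\nabla_\theta f)$ is constant. In case II, it says that $g-c'\cdot\nabla_\theta f$ is constant on the nodes. In both cases the constant is $O(1/\sigma)$ and can be removed using the last component of $\varphi_{\alpha,\theta}$. With (4) in case I, we obtain $(J)$ with $\lambda=C/\sigma$.

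This proves the bound for large $\lambda$. Enlarging the constant covers all $\lambda\ge1$. ∎

### A.4 The Measure of Near Ties

The next lemma is a quantitative relative of the bounds on singular sets of convex functions in Alberti, Ambrosio, and Cannarsa (1992). The device of integrating the Hessian determinant of a logarithmic Laplace transform is borrowed from convex geometry; see Klartag (2006).

**Lemma A.2.** *Let $\{G_x\}_{x\in X}$ be $C^2$ functions on a closed ball $Y\subset\mathbb R^d$, with gradients and Hessians bounded in norm by $L$. Let $\eta_0,\dots,\eta_s,\sigma>0$. Let $S$ be the set of $y\in Y$ such that*

(a) *$G_x(y)\le0$ for all $x\in X$, and*

(b) *for some $x_0,\dots,x_s$, we have $G_{x_i}(y)\ge-\eta_i$ for all $i$ and $|\nabla G_{x_0}(y)\wedge\dots\wedge\nabla G_{x_s}(y)|^2\ge\sigma$.*

*Then $\operatorname{vol}S\le C\eta_0\cdots\eta_s/\sigma$, where $C$ depends only on $d$, $s$, $L$, and $Y$.*

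*Proof.* We may assume $S\ne\emptyset$. Then

$$U(y)=\max\{0,\sup_xG_x(y)\}+\tfrac L2|y|^2$$

is finite, Lipschitz, and convex on $Y$. Let $U^*(\zeta)=\max_{y\in Y}\{\zeta\cdot y-U(y)\}$. Let $W$ be the ball about the origin of radius $1+L+L\max_Y|y|$. For $\eta>0$ define

$$U_\eta(y)=\eta\log\int_W\exp\frac{\zeta\cdot y-U^*(\zeta)}{\eta}\,d\zeta.$$

Fix $y\in Y$. The function $I(\zeta)=U(y)+U^*(\zeta)-\zeta\cdot y$ is convex and nonnegative. Under the probability density on $W$ proportional to $\exp(-I/\eta)$, the mean of $\zeta$ is $\bar\zeta=\nabla U_\eta(y)$, and its covariance matrix is $\eta D^2U_\eta(y)$.

Suppose that $\zeta'\in W$ and $I(\zeta')\le\eta$. Then $I((\zeta+\zeta')/2)\le I(\zeta)+\eta$. For any vector $a$, Jensen's inequality and the substitution $\zeta\mapsto(\zeta+\zeta')/2$ give

$$\tfrac14\big(a\cdot(\zeta'-\bar\zeta)\big)^2\le\mathbb E\Big(a\cdot\big(\tfrac{\zeta+\zeta'}2-\bar\zeta\big)\Big)^2\le3\cdot2^d\operatorname{Var}(a\cdot\zeta).\tag{7}$$

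Now let $y\in S$ and put $a_i=\nabla G_{x_i}(y)$. By (a), $U(y)=L|y|^2/2$, so $I(Ly)=0$. By (b) and the convexity of $G_{x_i}+L|\cdot|^2/2$, we have $I(Ly+a_i)\le\eta_i$. Applying (7) to these two points gives, in the order of symmetric matrices,

$$D^2U_{\eta_i}(y)\ge c\,a_ia_i^\top/\eta_i.$$

The function $\hat U=|y|^2/2+\sum_iU_{\eta_i}$ therefore satisfies, on $S$,

$$\det D^2\hat U\ge\det\Big(\mathrm{Id}+c\sum_i\frac{a_ia_i^\top}{\eta_i}\Big)\ge\frac{c^{s+1}\sigma}{\eta_0\cdots\eta_s}.$$

Its gradient is injective and maps $Y$ into a ball whose radius does not depend on the $\eta_i$. Hence $\int_Y\det D^2\hat U\le C$, and the lemma follows. ∎

### A.5 Proof of Theorem 4.1

*Proof.* We estimate finite differences of the integral in (2). Write $G(\alpha,y)=v(\alpha,\theta)-y_0$, so that the indicator in (2) is $\mathbf 1\{G<0\}$. Put

$$\varepsilon=\frac{s+1}{q+3(s+1)}<\frac13,\qquad\text{so that}\qquad\varepsilon q=(1-3\varepsilon)(s+1)=\gamma_q.$$

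Fix $\eta\in(0,1/3)$ and an integer $R\ge(s+1)/\eta$. For small $t>0$ set

$$\lambda=t^{-\varepsilon},\qquad\Lambda=t^{\eta-1},\qquad\delta=\lambda/\Lambda,\qquad\tau=t^{s+1},\qquad\ell=c_0/\lambda,$$

where $c_0$ is a small constant chosen below. Note that $\lambda^2\le\Lambda$ and $\delta\le1$.

Fix $\alpha_0$ in a compact subset of $A$ and a unit vector $e$. Below, $\alpha$ ranges over the segment from $\alpha_0$ to $\alpha_0+Rte$, whose length is less than $\ell$ for small $t$. Constants do not depend on $t$, $\alpha_0$, $e$, or the pieces into which we divide the integral.

**Step 1: Removing poorly dispersed types.** Use a grid partition of unity to write $\tilde\rho=\sum_j\rho_j$. The supports have diameter at most $\ell$ and bounded overlap, and $|D^l\rho_j|\le C_l\lambda^l$.

Discard the indices $j$ for which $\kappa(\varphi_{\alpha_0,\theta})>\lambda$ throughout $\operatorname{supp}\rho_j$. By assumption, their total contribution to (2) is $O(\lambda^{-q})$ at every $\alpha$.

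For each remaining $j$, choose $y_j\in\operatorname{supp}\rho_j$ at which $\kappa\le\lambda$. If $c_0$ is small, (3) shows that (K1) and (K2) hold with $4\lambda$ throughout the region

$$|\alpha-\alpha_0|\le\ell,\qquad|y-y_j|\le\ell.\tag{8}$$

**Step 2: Lifting to a convex set.** Fix a remaining $j$. Replace $F$ by its Taylor polynomial in $(\alpha,y)$ at $(\alpha_0,y_j)$, of a fixed degree at least $(s+2)/\varepsilon$. For small $t$, the error on (8) is at most $\tau$. This changes the indicator only where $|G|\le\tau$. Integration in $y_0$ gives

$$\operatorname{vol}\{y\in\operatorname{supp}\tilde\rho\mid|G(\alpha,y)|\le2\tau\}\le C\tau,\tag{9}$$

so the total error, summed over $j$, is $O(\tau)$.

After the replacement, $h+F$ takes the form

$$h_j(x)+(y-y_j)\cdot\varphi(x)+\mu(\alpha,y)\cdot\psi(x).$$

Here $h_j=h+F(\cdot,\alpha_0,y_j)$ and $\varphi=\nabla_yF(\cdot,\alpha_0,y_j)$. The vector $\mu$ lists the remaining nonconstant monomials in $(\alpha-\alpha_0,y-y_j)$, and $\|\psi\|\le C$. Every monomial in $\mu$ that involves $y$ has degree at least two. Hence $|D_y\mu|\le C\ell$ on (8).

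For $z=(z',z'')$ define

$$L_z=z'\cdot\varphi+z''\cdot\psi,\qquad\omega_z=-h_j-L_z,\qquad\Omega=\{z\mid\omega_z>0\text{ on }X\}.$$

Since $\omega_z$ is lower semicontinuous, $\Omega$ is open. With $\Phi(\alpha,y)=(y-y_j,\mu(\alpha,y))$, the modified indicator is $\mathbf 1\{\Phi\in\Omega\}$. For $z\in\Omega$ let

$$\|\zeta\|_z=2|\zeta|+2\sup_{x\in X}\frac{|L_\zeta(x)|}{\omega_z(x)}.$$

The balls of these norms are truncated versions of the regions of Macbeath (1952). If $\|\hat z-z\|_z<1$, then $\omega_z/2\le\omega_{\hat z}\le3\omega_z/2$. Thus the norms are slowly varying, and Appendix A.1 provides a partition of unity $\{\chi_\nu\}$. The $j$th integral becomes $\sum_\nu I_{j\nu}(\alpha)$, where

$$I_{j\nu}(\alpha)=\int\rho_j(y)\,\chi_\nu(\Phi(\alpha,y))\,dy.$$

Call $\nu$ *good* if $\omega_z/\delta$ is admissible for some $z\in\operatorname{supp}\chi_\nu$, and *bad* otherwise.

**Step 3: The good pieces are smooth.** Let $\nu$ be good. The functions $\omega_z$ with $z\in\operatorname{supp}\chi_\nu$ agree up to a factor of $3$. Apply (K2) to each component of $\psi$, and take the resulting coefficient vectors as the columns of a matrix $\Gamma$. Then $|\Gamma|\le C\lambda$, and $|\psi-\Gamma^\top\varphi|\le C\lambda\omega_z/\delta$ on $X$ for all such $z$. Therefore

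$$\|(-\Gamma\zeta'',\zeta'')\|_z\le C\Lambda|\zeta''|\qquad\text{for all }\zeta''\text{ and all }z\in\operatorname{supp}\chi_\nu.\tag{10}$$

Take $c_0$ so small that $|\Gamma D_y\mu|\le1/2$ on (8). Define

$$b=-(\mathrm{Id}+\Gamma D_y\mu)^{-1}\Gamma\,\partial_e\mu,\qquad Z=\partial_e+b\cdot\nabla_y,$$

where $\partial_e$ differentiates in $\alpha$ in the direction $e$. The field $b$ is the change in $y$ that offsets the change in $\alpha$. By construction $b=-\Gamma Z\mu$. Since $\Gamma$ is constant,

$$Z^l\Phi=(-\Gamma Z^l\mu,\,Z^l\mu)\qquad(l\ge1).\tag{11}$$

Say that a function on (8) has *order $a$* if its derivatives of each order $l\ge0$ are $O(\lambda^{a+l})$. Orders add under multiplication. The functions $\rho_j$, $\partial_e\mu$, and $(\mathrm{Id}+\Gamma D_y\mu)^{-1}$ have order $0$, and $D_y\mu$ has order $-1$. So $b$ has order $1$, $Z\mu$ has order $0$, and applying $Z$ raises the order by at most $2$. Thus

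$$|Z^l\rho_j|\le C\lambda^{2l},\qquad|Z^l\operatorname{div}_yb|\le C\lambda^{2l+2},\qquad|Z^{l+1}\mu|\le C\lambda^{2l}.$$

By (10), (11), and $\lambda^2\le\Lambda$, we have $\|Z^l\Phi\|_\Phi\le C\Lambda^l$ for $l\ge1$ wherever $\Phi\in\operatorname{supp}\chi_\nu$. The chain rule and (5) then give $|Z^l(\chi_\nu\circ\Phi)|\le C\Lambda^l$.

The integral of a compactly supported divergence vanishes, so

$$\partial_e^RI_{j\nu}(\alpha)=\int(Z+\operatorname{div}_yb)^R\big[\rho_j\cdot(\chi_\nu\circ\Phi)\big]\,dy.$$

The preceding bounds yield

$$|\partial_e^RI_{j\nu}(\alpha)|\le C\Lambda^R\operatorname{vol}\{y\in\operatorname{supp}\rho_j\mid\Phi(\alpha,y)\in\operatorname{supp}\chi_\nu\}.$$

By bounded overlap, the sum of the right-hand sides over $j$ and $\nu$ is at most $C\Lambda^R$. An $R$th difference with step $te$ is $t^R$ times a fixed weighted average of $\partial_e^R$ along the segment. The good pieces therefore contribute at most $C(t\Lambda)^R=Ct^{\eta R}\le Ct^{s+1}$ to the $R$th difference.

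**Step 4: The bad pieces are small.** Fix $\alpha$. Suppose that $y\in\operatorname{supp}\rho_j$ and $\Phi(\alpha,y)\in\operatorname{supp}\chi_\nu$ for some remaining $j$ and some bad $\nu$. We bound the measure of all such $y$ at once. By (9), we may assume $|G(\alpha,y)|>2\tau$.

Since $\Phi\in\Omega$, this forces $G<-2\tau$. The true shortfall $\omega(x)=-h(x)-F(x,\alpha,y)$ then satisfies $2\tau<\omega\le2\omega_\Phi$ on $X$. As $\omega_\Phi/\delta$ is not admissible, there are $x_0,\dots,x_s\in X$ with

$$\prod_i\omega(x_i)\le(2\delta)^{s+1}\Delta(x_0,\dots,x_s)^2.\tag{12}$$

Apply (K1) at $(\alpha,y)$ to each monomial in $E$. This gives a linear map of norm at most $C\lambda$ that sends $\nabla_yF(x_i,\alpha,y)$ to $E(x_i)$ for every $i$. Hence

$$\prod_i\omega(x_i)\le C(\delta\lambda^2)^{s+1}\,\big|\nabla_yF(x_0,\alpha,y)\wedge\dots\wedge\nabla_yF(x_s,\alpha,y)\big|^2.$$

By (12), each $\omega(x_i)$ lies between $2\tau$ and $C\tau^{-s}$. Round it up to a power of two, $\eta_i$. There are $O(\log^{s+1}(1/t))$ possible tuples $(\eta_0,\dots,\eta_s)$. For each of them, apply Lemma A.2 on a fixed ball containing $\operatorname{supp}\tilde\rho$, with

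$$G_x=h(x)+F(x,\alpha,\cdot),\qquad\sigma=c\,\eta_0\cdots\eta_s(\delta\lambda^2)^{-(s+1)}.$$

The total contribution of the bad pieces at $\alpha$ is therefore at most

$$C\tau+C(\delta\lambda^2)^{s+1}\log^{s+1}(1/t).$$

**Step 5: Conclusion.** Since $\delta\lambda^2=t^{1-\eta-3\varepsilon}$, Steps 1–4 give

$$\Big|\sum_{i=0}^R(-1)^i\binom RiV(\alpha_0+ite)\Big|\le C\Big(t^{\gamma_q}+t^{s+1}+t^{\gamma_q-\eta(s+1)}\log^{s+1}(1/t)\Big).$$

The function $V$ is continuous and $\eta$ is arbitrarily small. Hence $V$ is $C^\gamma$ for every $\gamma<\gamma_q$.

For uniqueness, fix $\alpha$. At almost every $\theta\in\operatorname{supp}\rho$, the locally Lipschitz function $v(\alpha,\cdot)$ is differentiable and $\kappa(\varphi_{\alpha,\theta})$ is finite. At such a type, the envelope formula gives $\nabla_\theta f(x,\alpha,\theta)=\nabla_\theta v(\alpha,\theta)$ for every solution $x$. By (K1), $\nabla_\theta f(\cdot,\alpha,\theta)$ is injective on $X$. So the solution is unique.

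Finally, replace $f$ by $f+\beta g(x,\alpha)$, with $\beta\in\mathbb R$ as an additional parameter. This leaves $\varphi_{\alpha,\theta}$ unchanged, so the new mean value function $V(\alpha,\beta)$ is $C^\gamma$. By uniqueness, Oyama and Takenawa (2018, Corollary A.2), and dominated convergence, $\partial_\beta V(\alpha,0)=M_g(\alpha)$. Thus $M_g$ is $C^{\gamma-1}$ when $\gamma>1$. ∎
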